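# Computing Filippov equilibria of piecewise affine value-function games by Lemke's algorithm without sign restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract** Hao and Pang studied non-cooperative games in which each player minimizes, over a polyhedron, a quadratic cost plus or minus the value of a linear program with piecewise affine parameterization. Under sign and copositivity conditions, they showed that Lemke's algorithm solves a relaxation called the pull-out game. For games with finite value functions, we weaken their hypotheses and strengthen their conclusion. Our only further hypothesis concerns recession directions of the strategy sets. It follows from their conditions and is automatic for bounded sets. Under it, Lemke's algorithm on one linear complementarity problem, followed by one linear program, computes an exact Filippov equilibrium. For rational data both problems have polynomial size; the number of pivots is finite, but no polynomial bound is claimed. When the first-level costs are convex in the players' own variables, a Filippov equilibrium solves the pull-out game. When the total costs are, it is a Nash equilibrium, whatever their representation. Quasi-Nash equilibria cannot be guaranteed: deciding their existence in bounded games is $\Sigma_2^p$-complete, even with two players and under the hypotheses of Hao and Pang.

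**Keywords** Noncooperative games · Value functions · Linear complementarity · Nonsmooth stationarity · Network interdiction

**Mathematics Subject Classification** 90C33 · 91A10 · 90C60

## 1 Introduction

When several leaders act on a follower and care only about the follower's optimal value, their bilevel problems reduce to a single-level game with nonconvex, nondifferentiable costs. Sreekumaran et al. [16] solved a shortest-path interdiction game of this kind by Lemke's algorithm. Hao and Pang [12] introduced a general class with piecewise affine parameterization. Using the pull-out device of [9], they assigned the second-level multipliers and the choice of affine pieces to additional players. Their main results [12, Theorems 2 and 3] show that Lemke's algorithm solves the linear complementarity problem (LCP) of the resulting convex game.

These results are limited in two ways. First, they require copositivity on the whole orthant, orderings among the slopes of the affine pieces, and further conditions on the intercepts and feasible sets. Second, an equilibrium of the pull-out game depends on how the costs are written. It need not be stationary for the original game, even when all the costs are linear.

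Related work does not remove the second limitation. Pivotal methods for affine variational inequalities [2, 13] and games with shared constraints [14] concern affine first-order maps. Filos-Ratsikas et al. [11] place exact equilibrium computation in PPAD for convex games with bounded strategy sets whose subgradients are supplied by piecewise linear circuits. For differences of convex piecewise affine functions, Tian and So [18] show that the subdifferential sum rule, which underlies the pull-out game, can be inexact, and that testing Clarke stationarity is NP-hard. Recent work on nonsmooth nonconvex games treats approximate solutions, through smoothing in potential games [19] or through Goldstein equilibria [20].

This paper addresses both limitations for games with finite value functions. We compute a *Filippov equilibrium*, at which a convex combination of the true marginal costs at arbitrarily close points satisfies the first-order conditions of all players. On bounded sets the existence of such a point follows from Kakutani's theorem. Our contribution is its exact computation from one LCP of polynomial size, on bounded or unbounded sets, under a recession condition alone (Theorem 1). That condition is implied by the hypotheses of either theorem in [12] (Proposition 3). We also prove that deciding the existence of a quasi-Nash equilibrium, the solution sought in [12], is $\Sigma_2^p$-complete for bounded games (Theorem 2). The closest hardness results concern global equilibria among Stackelberg leaders [3] and local optimality of a given point [18].

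The construction rests on a simple fact. Among $n+2$ short segments, placed at geometrically separated distances from a point of $\mathbb R^n$ on the way to a generic target, one avoids every kink of the costs. This holds even when there are exponentially many kinks, and complementarity conditions can select such a segment. Several ingredients have precedents. Sampling nearby gradients is the idea of [1], and using several samples to overcome a few bad ones appears in [4]. Linear programs serve as components of a fixed-point problem in [11]. The ray start follows [2], and rounding by linear programming follows [7].

Section 2 gives the model and the solution concepts. Section 3 constructs the samples, and Sect. 4 proves the main theorem. Section 5 compares its hypothesis with those of [12]. Section 6 examines stronger solution concepts, and Sect. 7 concludes.

*Notation.* Superscripts label vectors and blocks, and subscripts label components. The all-ones vector is $\mathbf 1$. The *size* of a rational object is its binary encoding length.

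## 2 Game formulation

There are $F$ players. Player $f$ chooses $x^f$ in a nonempty polyhedron $X^f=\{x^f\in\mathbb R^{n_f}_+ : A^fx^f\le b^f\}$ to minimize

$$\theta_f(x)=\varphi_f(x)+\sigma_f\psi_f(x),\qquad \sigma_f\in\{+1,-1\}.$$

Let $X=\prod_fX^f\subseteq\mathbb R^n$, with recession cone $X_\infty$. The first-level cost is

$$\varphi_f(x)=\Big(q^f+\sum_{f'\ne f}Q^{ff'}x^{f'}\Big)^Tx^f+\tfrac12(x^f)^TQ^{ff}x^f,$$

with $Q^{ff}$ symmetric. Thus $\nabla_{x^f}\varphi_f(x)$ is block $f$ of $q+Qx$. The value function is

$$\psi_f(x)=\max_{\lambda\in\Lambda^f}\sum_{j=1}^{m_f}\lambda_j\big(u_j^{f;+}(x)-u_j^{f;-}(x)\big),\qquad 
u_j^{f;\pm}(x)=\max_{\ell}\big(g^{f;\pm}_{j,\ell}+C^{f;\pm}_{j,\ell}x\big),\tag{1}$$

where $\Lambda^f=\{\lambda\ge0:G^f\lambda\le e^f\}$ is nonempty and $\ell$ ranges over a finite set. The block of the row vector $C^{f;\pm}_{j,\ell}$ that multiplies $x^{f'}$ is $C^{f;\pm}_{j,\ell,f'}$. This is the model of [12, Sect. 4], except that the signs $\sigma_f$ may differ among players.

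**Throughout, each $\psi_f$ is finite on $X$**, as in [12, Sect. 3.3]. The maximum in (1) is then attained at a vertex of $\Lambda^f$, and $\psi_f$ is continuous and piecewise affine on $X$.

### 2.1 Solution concepts

A point $x\in X$ is a *quasi-Nash equilibrium* (QNE) if no player has a feasible direction with negative directional derivative.

Suppose that each $Q^{ff}$ is positive semidefinite. We call $x\in X$ a *pull-out equilibrium* if it extends to a Nash equilibrium of the pull-out game of [12]. This means that each player $f$ has a maximizer $\lambda$ in (1) at $x$, and convex combinations $\bar u_j^{\pm}$ of the affine pieces of $u_j^{f;\pm}$ active at $x$, such that $x^f$ minimizes over $X^f$, with $x^{-f}$ fixed,

$$\varphi_f+\sum_j\lambda_j(u_j^{f;+}-\bar u_j^-)\quad\text{if }\sigma_f=+1,\qquad 
\varphi_f+\sum_j\lambda_j(u_j^{f;-}-\bar u_j^+)\quad\text{if }\sigma_f=-1.\tag{2}$$

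Call a relative interior point $y$ of $X$ *smooth* if every $\psi_f$ is affine near $y$ in $X$. At such a point, let $w(y)$ have blocks $\sigma_f\nabla_{x^f}\psi_f(y)$, with gradients taken within the affine hull of $X$. Smooth points are dense in $X$, and $w$ takes finitely many values. Define

$$W(x)=\operatorname{conv}\{w: w=w(y)\text{ for smooth points }y\text{ arbitrarily close to }x\}.$$

**Definition 1** A point $x\in X$ is a *Filippov equilibrium* if some $w\in W(x)$ satisfies

$$(q+Qx+w)^T(x'-x)\ge0\qquad\forall x'\in X.\tag{3}$$

The map $W$ is Filippov's regularization [10] of the discontinuous field $w$. It is the smallest extension of $w$ with closed graph and convex values, and it depends only on the functions $\psi_f$. If $x$ is interior to $X$, then $w^f$ is block $f$ of a Clarke subgradient of $\sigma_f\psi_f$, taken jointly in all the variables. In addition, all players use the same weights in the convex combination.

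### 2.2 Relations among the concepts

A *selection* of player $f$ at $x$ consists of a vertex $\lambda$ of $\Lambda^f$ optimal in (1) and indices $\ell_j^\pm$ of pieces of $u_j^{f;\pm}$ active at $x$.

**Lemma 1** *Suppose that $w=w(y)$ for smooth points $y$ arbitrarily close to $x\in X$. Then each player $f$ has a selection at $x$ such that, for all $d$ parallel to $X^f$,*

$$(w^f)^Td=\sigma_f\sum_j\lambda_j\big(C^{f;+}_{j,\ell_j^+,f}-C^{f;-}_{j,\ell_j^-,f}\big)d.\tag{4}$$

*Proof* Moving each $y$ slightly, we may assume that all the $u_j^{f;\pm}$ are also affine near $y$ in $X$. A selection at $y$ then defines a local affine minorant of $\psi_f$ that is exact at $y$. Since $\psi_f$ is affine near $y$, the two coincide there, which gives (4). One of the finitely many selections occurs along a sequence $y\to x$. By continuity it is a selection at $x$. □

**Proposition 1** *Let $x$ be a Filippov equilibrium.*

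(a) *If each $Q^{ff}$ is positive semidefinite, then $x$ is a pull-out equilibrium.*

(b) *Let $\mathcal N=\prod_f\mathcal N^f$ be an open convex neighborhood of $x$. If $\theta_f(\cdot,y^{-f})$ is convex on $X^f\cap\mathcal N^f$ for every $y\in X\cap\mathcal N$, then $x^f$ minimizes $\theta_f(\cdot,x^{-f})$ on that set. In particular, if every $\theta_f$ is convex in $x^f$ on $X$, then $x$ is a Nash equilibrium.*

*Proof* Write the vector in (3) as $w=\sum_ka_kw^{(k)}$, a convex combination of vectors as in Lemma 1.

(a) Fix $f$, and let $\lambda^{(k)}$ be the vertices in the corresponding selections. Then $\lambda=\sum_ka_k\lambda^{(k)}$ is optimal in (1). If $\lambda_j>0$, form $\bar u_j^\pm$ by averaging the selected pieces with weights $a_k\lambda_j^{(k)}/\lambda_j$. Otherwise take any active pieces. By (4), the vector $(q+Qx+w)^f$ is a subgradient at $x^f$ of the convex function (2), relative to the affine hull of $X^f$. Now apply (3).

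(b) For smooth $y\in\mathcal N$ and $z\in X^f\cap\mathcal N^f$, convexity gives

$$\theta_f(z,y^{-f})\ge\theta_f(y)+\big((q+Qy+w(y))^f\big)^T(z-y^f).$$

Let $y\to x$ with $w(y)=w^{(k)}$, average over $k$, and apply (3). □

**Example 1** Take one player with $X=[0,2]$, $\varphi(x)=x$, $\sigma=+1$, $\Lambda=\{1\}$ and $u^+=u^-=|x-1|$. The cost is $\theta(x)=x$, and its only Filippov equilibrium is $0$. Yet $x=1$ is a pull-out equilibrium, with $\bar u^-(x)=x-1$. Thus the converse of (a) fails, and pull-out equilibria do not have property (b). The same cancellation occurs in the max-form capacities of [12] when two interdictors tie above the initial capacity. □

### 2.3 The recession condition

For $r\in X_\infty$, let $W^\infty(r)$ consist of the vectors $w$ for which there is a ray $\{y+\tau r:\tau\ge0\}$ of smooth points with $w(y+\tau r)=w$ throughout.

**Assumption R**

(R1) $r^TQr\ge0$ for all $r\in X_\infty$.

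(R2) If $r\in X_\infty$, $r^TQr=0$, and a vertex $\bar x$ of $X$ minimizes $x^TQr$ over $X$, then

$$r^T(q+Q\bar x+w)\ge0\qquad\forall w\in W^\infty(r).$$

Assumption R holds if $X$ is bounded or, more generally, if $r^TQr>0$ for all nonzero $r\in X_\infty$. When the $\psi_f$ vanish, it is a copositivity condition of a type familiar for affine variational inequalities [8, Sect. 2.5].

## 3 Sampling the marginal costs

### 3.1 Normal form

Choose a vertex of $X^f$ and $\dim X^f$ constraints active there that are linearly independent on the affine hull of $X^f$. Their slacks are affine coordinates on that hull. This change of variables takes polynomial time for rational data. It preserves the form of the game, the solution concepts and Assumption R. In Sects. 3 and 4 we may therefore assume that

$$X=\{x\in\mathbb R^n_+:Ax\le b\},\qquad b\ge0,\qquad\operatorname{int}X\ne\emptyset.$$

Let $B>0$ bound all coordinates of all vertices of the sets $\Lambda^f$. On $X$,

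$$\psi_f=\max_{\lambda\in\Lambda^f,\ \lambda\le B\mathbf 1}\sum_j\big[\lambda_ju_j^{f;+}+(B-\lambda_j)u_j^{f;-}\big]-B\sum_ju_j^{f;-}.$$

Split each of the nonnegative weights $\lambda_j$, $B-\lambda_j$ and $B$ among the pieces of the maximum that it multiplies. Both terms then become values of linear programs over polytopes. We obtain $2F$ convex functions

$$h_i(y)=\max_{p\in P^i}(c^i+D^iy)^Tp,\qquad P^i=\{p\ge0:E^ip\le d^i\},\tag{5}$$

with each $P^i$ nonempty and bounded, numbered so that

$$\sigma_f\psi_f=h_f-h_{F+f}\quad\text{on }X.$$

The *pieces* of $h_i$ are the affine functions $y\mapsto(c^i+D^iy)^Tp$ with $p$ a vertex of $P^i$. Let $\mathcal H$ be the finite set of nonzero differences of two pieces of the same $h_i$. Fix $v\in\operatorname{int}X$ with

$$\chi(v)\ne0\qquad\forall\chi\in\mathcal H.\tag{6}$$

### 3.2 A segment without kinks

For $0<\delta\le1/6$, $k=1,\dots,n+2$ and $s=1,2,3$, put

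$$y_{ks}(x)=x+s\delta^k(v-x),\qquad 
\nu_k(x)=\sum_{i=1}^{2F}\big[h_i(y_{k1}(x))-2h_i(y_{k2}(x))+h_i(y_{k3}(x))\big].$$

Each bracket is nonnegative by convexity. If $x\in X$, all the sample points lie in $\operatorname{int}X$.

**Lemma 2** *For all sufficiently small $\delta>0$, the following hold for every $x\in\mathbb R^n$.*

(a) *$\nu_k(x)=0$ for some $k\le n+2$.*

(b) *If $\nu_k(x)=0$, then every $h_i$ is affine near $y_{k2}(x)$.*

*Proof* (a) Suppose that every $\nu_k(x)$ is positive. For each $k$, some $h_i$ is not affine on the segment $[y_{k1}(x),y_{k3}(x)]$, so two distinct pieces of it agree somewhere on that segment. Hence there are $\chi_k\in\mathcal H$ and $\tau_k\in[\delta^k,3\delta^k]$ with

$$(1-\tau_k)\chi_k(x)+\tau_k\chi_k(v)=0.$$

Any $n+2$ affine functions on $\mathbb R^n$ are linearly dependent. For every tuple in $\mathcal H^{n+2}$, fix in advance a nontrivial relation $\sum_k\kappa_k\chi_k=0$. Evaluating it at $x$ gives

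$$\sum_k\beta_k\frac{\tau_k}{1-\tau_k}=0,\qquad\text{where }\beta_k=\kappa_k\chi_k(v).$$

By (6), some $\beta_k$ is nonzero; let $k_0$ be the first such index. Since $\delta^k\le\tau_k/(1-\tau_k)\le6\delta^k$, we obtain

$$|\beta_{k_0}|\le6\delta\sum_k|\beta_k|.\tag{7}$$

There are finitely many vectors $\beta$, and none depends on $x$ or $\delta$. For small $\delta$, inequality (7) fails for all of them.

(b) Each bracket in $\nu_k(x)$ vanishes, so each $h_i$ is affine on the segment. A piece active at the midpoint is an affine minorant, and therefore equals $h_i$ along the whole segment. Two such pieces agree on the affine hull of the segment, which contains $v$. By (6) they are the same function. Thus only one piece is active at the midpoint. □

## 4 Solution by a linear complementarity formulation

### 4.1 The LCP

For $y\in\mathbb R^n$ and a scalar $a\ge0$, let $S_i(y,a)$ denote the system

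$$0\le p\perp(E^i)^T\pi-c^i-D^iy\ge0,\qquad 0\le\pi\perp a\,d^i-E^ip\ge0.$$

Its solutions are the primal-dual optimal pairs for maximizing $(c^i+D^iy)^Tp$ over $aP^i$. Its expressions are jointly affine in $(y,a,p,\pi)$.

The problem $\mathrm{LCP}(v,\delta)$ has three *inner levels* and a top level.

- **Level 1 (values).** For all $i,k,s$, the pair $(p^{iks},\pi^{iks})$ solves $S_i(y_{ks}(x),1)$.

- **Level 2 (weights).** For all $k$,
$$0\le a_k\perp\sum_i(d^i)^T(\pi^{ik1}-2\pi^{ik2}+\pi^{ik3})-\mu_1+\mu_2\ge0,$$
together with $0\le\mu_1\perp\mathbf 1^Ta-1\ge0$ and $0\le\mu_2\perp1-\mathbf 1^Ta\ge0$.

- **Level 3 (weighted gradients).** For all $i,k$, the pair $(\hat p^{ik},\hat\pi^{ik})$ solves $S_i(y_{k2}(x),a_k)$.

- **Top level.** Let $\hat w^f$ be block $f$ of $\sum_k\big[(D^f)^T\hat p^{f,k}-(D^{F+f})^T\hat p^{F+f,k}\big]$. Then, with $t=0$,
$$0\le x\perp q+Qx+\hat w+A^T\alpha+t\mathbf 1\ge0,\qquad0\le\alpha\perp b-Ax\ge0.\tag{8}$$

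The scalar $t$ will be Lemke's artificial variable. From now on $\delta$ is small enough for Lemma 2.

**Lemma 3** *Let $x\in X$. In every solution of the inner levels, $a$ is a probability vector. If $a_k>0$, then $y_{k2}(x)$ is smooth, and each $h_i$ coincides near it with the piece $\zeta_{ik}(y)=(c^i+D^iy)^T\hat p^{ik}/a_k$. Moreover,*

$$\hat w=\sum_{k:\,a_k>0}a_k\,w(y_{k2}(x)).$$

*Proof* By duality, $(d^i)^T\pi^{iks}=h_i(y_{ks}(x))$. Level 2 therefore says that $a$ minimizes $\sum_ka_k\nu_k(x)$ over the simplex. By Lemma 2, $a_k>0$ implies that $\nu_k(x)=0$ and that every $h_i$ is affine near $y_{k2}(x)$. The vector $\hat p^{ik}/a_k$ is optimal in (5) at that point. Hence $\zeta_{ik}$ is an affine minorant of $h_i$ that is exact there, and the two coincide locally. If $a_k=0$, then $\hat p^{ik}=0$ because $P^i$ is bounded. □

### 4.2 Termination of Lemke's algorithm

Let $N$ be the order of the LCP. Add $\rho=(\varepsilon,\varepsilon^2,\dots,\varepsilon^N)$ to its constant column. For all sufficiently small $\varepsilon>0$, the system with the column of $t$ is nondegenerate. So is the subsystem of inner levels with $x=0$: none of its solutions has a variable and its complement both zero.

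**Lemma 4** *For all sufficiently small $\varepsilon>0$ and every fixed $x$, the perturbed inner levels have a solution, and their solution set contains no ray. For $x=0$ the solution is unique.*

*Proof* Fix $x$ and the variables of the earlier levels. Each block of the next level is then the optimality system of a linear program with bounded feasible set. This program has a nonnegative point that satisfies all its other constraints strictly. For $S_i(y,a)$, take any point of $aP^i$; for Level 2, take any probability vector. The primal and dual optimal sets are thus nonempty and bounded, so the block's solution set is a nonempty polytope. Induction over the levels proves the first assertion.

Let $x=0$, and suppose that a block has two solutions for the same values of the earlier levels. Move from their midpoint along the line through them. Variables and slacks that vanish at the midpoint stay zero. By boundedness, another one eventually vanishes, and its complement is already zero. Completing this point to a solution of all the inner levels contradicts nondegeneracy. □

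The *primary ray* has $x=0$, $\alpha=0$, the unique inner solution of Lemma 4, and $t$ large. The slacks of $\alpha$ are positive on it because $b\ge0$ and $\rho>0$. Decrease $t$ along this ray. If $t$ reaches zero, stop. Otherwise begin complementary pivoting at the endpoint. This is Lemke's algorithm with a ray start and with covering vector equal to one on the rows of $x$ and zero elsewhere.

We use the standard facts about complementary pivoting [5, Chap. 4]. The sequence of bases is the same for all small $\varepsilon$ and is generated by the lexicographic rule. No basis repeats, and the path ends either with $t=0$ or on a ray other than the primary one. We also stop whenever the current basic solution has $t=0$ at $\varepsilon=0$. At every stop with $t=0$, setting $\varepsilon=0$ gives a solution of $\mathrm{LCP}(v,\delta)$.

**Proposition 2** *Under Assumption R, the algorithm finds a solution of $\mathrm{LCP}(v,\delta)$ in finitely many pivots.*

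*Proof* Suppose instead that it ends on a ray other than the primary one. Write the top-level variables on this ray as

$$x(\tau)=x+\tau r,\qquad\alpha(\tau)=\alpha+\tau\bar\alpha,\qquad t(\tau)=t+\tau\bar t,\qquad\tau\ge0.$$

Here $r\in X_\infty$, $\bar\alpha\ge0$ and $\bar t\ge0$. The direction of the ray does not depend on $\varepsilon$. The constraints bound $a$ and all the $\hat p^{ik}$, so these variables and $\hat w$ are constant on the ray.

Let $\rho^x$ and $\rho^\alpha$ be the top-level blocks of $\rho$. Adding the complementarity equations in the perturbed version of (8) gives

$$x(\tau)^T\big(q+\rho^x+Qx(\tau)+\hat w+t(\tau)\mathbf 1\big)+(b+\rho^\alpha)^T\alpha(\tau)=0.\tag{9}$$

The coefficient of $\tau^2$ is $r^TQr+\bar t\,\mathbf 1^Tr$. By (R1), both terms are zero.

*Case $r=0$.* The coefficient of $\tau$ in (9) gives $\bar t\,\mathbf 1^Tx+(b+\rho^\alpha)^T\bar\alpha=0$. Thus $\bar\alpha=0$ and $\bar t\,x=0$. By Lemma 4 the inner variables are constant. The direction of the ray is nonzero, so $\bar t>0$ and $x=0$. Equation (9) now yields $\alpha=0$. By uniqueness in Lemma 4, the ray is the primary one, a contradiction.

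*Case $r\ne0$.* Now $\bar t=0$. Let $\varepsilon\to0$, keeping the same notation. We obtain a ray of solutions of the unperturbed system, with $t>0$ by the stopping rule. Put $\xi=q+Qx+\hat w+t\mathbf 1$. By (8),

$$(\xi+\tau Qr)^T(x'-x-\tau r)\ge0\qquad\forall x'\in X,\ \tau\ge0.\tag{10}$$

Taking $x'=x$ and $x'=x+2\tau r$, and using $r^TQr=0$, gives $\xi^Tr=0$. Hence (10) reduces to $(\xi+\tau Qr)^T(x'-x)\ge0$. Letting $\tau\to\infty$ shows that $x$ minimizes $(Qr)^Tx'$ over $X$.

Decompose $x=\bar x+r'$ within the minimizing face. Here $\bar x$ is a convex combination of minimizing vertices of $X$, while $r'\in X_\infty$ and $(r')^TQr=0$. Applying (R1) to $r+\eta r'$ and letting $\eta\downarrow0$ gives $r^TQr'\ge0$.

Next let $a_k>0$. By Lemma 3, every point of the ray

$$y_{k2}(x+\tau r)=y_{k2}(x)+\tau(1-2\delta^k)r$$

is smooth. The value of $w$ on this ray is determined by the constant vectors $\hat p^{ik}/a_k$. Therefore $\hat w\in\operatorname{conv}W^\infty(r)$, and (R2) yields

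$$0=\xi^Tr\ge r^T(q+Q\bar x+\hat w)+t\,\mathbf 1^Tr\ge t\,\mathbf 1^Tr>0.$$

This contradiction completes the proof. □

### 4.3 Recovery of an exact equilibrium

The LCP uses gradients at points near its solution. One linear program removes this displacement.

Take a solution of $\mathrm{LCP}(v,\delta)$, and denote its $x$-component by $\hat x$. Let $J$ be the support of its weight vector. For $k\in J$, let $\zeta_{ik}$ be the pieces in Lemma 3, and put $w^{(k)}=w(y_{k2}(\hat x))$. Consider the following problem in $(x,\alpha,(a_k)_{k\in J})$:

$$\begin{aligned}
\text{minimize}\quad&\omega(x)=\sum_{k\in J}\sum_i\big(h_i(x)-\zeta_{ik}(x)\big)\\
\text{subject to}\quad&a\ge0,\quad\mathbf 1^Ta=1,\quad x\ge0,\quad\alpha\ge0,\\
&q+Qx+\sum_{k\in J}a_kw^{(k)}+A^T\alpha\ge0,\quad b-Ax\ge0,
\end{aligned}\tag{11}$$

where every inequality that is tight at the given solution is imposed as an equation. Each feasible point then satisfies the complementarity conditions of (8), with $t=0$ and $\hat w=\sum_ka_kw^{(k)}$. Replacing $h_i(x)$ by the dual of (5) makes (11) a linear program. It is feasible and $\omega\ge0$, so it has an optimal solution.

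**Lemma 5** *For all sufficiently small $\delta$, whichever LCP solution is used, the $x$-component of every optimal solution of (11) is a Filippov equilibrium.*

*Proof* Problem (11) is determined by $J$, the pieces $\zeta_{ik}$ and the set of tight inequalities. It therefore belongs to a finite family that does not depend on $\delta$. Let $\gamma>0$ be a lower bound on all positive optimal values in this family. Let $\Gamma\ge1$ bound $|\chi(v)|$ for all $\chi\in\mathcal H$.

Fix $k\in J$ and $\tau=2\delta^k$. For any piece $\zeta$ of $h_i$, the difference $\zeta-\zeta_{ik}$ is nonpositive at $(1-\tau)\hat x+\tau v$. Consequently

$$(\zeta-\zeta_{ik})(\hat x)\le\frac{\tau}{1-\tau}\,\Gamma\le3\delta\Gamma.$$

This bound does not involve the norm of $\hat x$. Summing gives $\omega(\hat x)\le6F(n+2)\Gamma\delta$. If

$$6F(n+2)\Gamma\delta<\gamma,\tag{12}$$

the optimal value of (11) must be zero.

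Let $(x^*,\alpha^*,a^*)$ be optimal. For each $k\in J$, the point $x^*$ lies in the convex set

$$R_k=\{y\in X:h_i(y)\le\zeta_{ik}(y)\ \forall i\}.$$

The interior of $R_k$ contains $y_{k2}(\hat x)$, and consists of smooth points at which $w=w^{(k)}$. A convex set with nonempty interior lies in the closure of its interior, so $w^{(k)}\in W(x^*)$. Thus $\sum_ka_k^*w^{(k)}\in W(x^*)$, and the complementarity conditions give (3). □

### 4.4 The main result

**Theorem 1** *Suppose that the value functions are finite on $X$ and that Assumption R holds. Choose $v$ as in (6) and $\delta>0$ sufficiently small. Then Lemke's algorithm, started as in Sect. 4.2, solves $\mathrm{LCP}(v,\delta)$ in finitely many pivots, and the linear program (11) yields an exact Filippov equilibrium.*

*For rational data, the parameters, the LCP and the starting basis can be computed in polynomial time. The recovery step also takes polynomial time and returns a rational equilibrium of polynomial size.*

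*Proof* The first part is Proposition 2 together with Lemma 5.

For rational data we use the standard size bounds for determinants, vertices and optimal values of linear programs [15, Chaps. 3 and 10]. They give a value of $B$ of polynomial size and a polynomial bound on the size of every piece of every $h_i$.

Compute a rational point $x^\circ\in\operatorname{int}X$, and set $v=x^\circ+(\eta,\eta^2,\dots,\eta^n)$. Each $\chi(v)$ is a nonzero polynomial in $\eta$ with coefficients of polynomial size. By Cauchy's root bound, $\eta=2^{-M}$ gives (6) and $v\in\operatorname{int}X$ for a polynomially bounded $M$.

The relations $\kappa$ in Lemma 2 can be chosen of polynomial size by Cramer's rule. The same is true of $\Gamma$. It is also true of $\gamma$, since all the programs (11) have polynomial size. Hence some $\delta$ of polynomial size violates every inequality (7) and satisfies (12). All these choices use only a priori size bounds, so $\mathcal H$ is never enumerated.

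The LCP has $4(n+2)$ blocks for each $h_i$, and its entries have polynomial size. The root bound, applied to its basic solutions, gives an admissible $\varepsilon$ of polynomial size. The starting basis is found by solving the linear programs of Lemma 4 level by level. Finally, the terminal basic solution and the program (11) have polynomial size. □

**Corollary 1** *Suppose that the value functions are finite on $X$ and that $X$ is bounded. Then the conclusions of Theorem 1 hold with no further condition. If each $\theta_f$ is convex in $x^f$, the computed point is a Nash equilibrium.* □

The convexity in Corollary 1 need not be visible in (1), and no convex representation of the costs is needed.

## 5 Comparison with the sign conditions

Let $K=\{r\in X_\infty:(Q+Q^T)r\ge0\}$. Consider the following conditions on a player $f$, each required for all $j,\ell,\ell'$.

- **(C$^+$)** $\sigma_f=+1$; $\ C^{f;-}_{j,\ell,f'}\ge C^{f;+}_{j,1,f'}\ge C^{f;+}_{j,\ell',f'}$ for $f'\ne f$; and $(C^{f;+}_{j,1}-C^{f;-}_{j,\ell})r\ge0$ for $r\in K$.
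- **(C$^-$)** $\sigma_f=-1$; $\ C^{f;+}_{j,\ell}\le C^{f;-}_{j,1}$; and $C^{f;-}_{j,\ell',f'}\le C^{f;-}_{j,1,f'}$ for $f'\ne f$.
- **(I)** $\psi_f$ depends on $x$ only through interdicted arc capacities of the form $\max(0,u_a^0-\sum_{f'}x_a^{f'})$ or $\max(0,u_a^0-\max_{f'}x_a^{f'})$.

**Proposition 3** *Suppose that $0\in X$, that $Q$ is copositive on $\mathbb R^n_+$, and that $q^Tr\ge0$ on $K$. If each player satisfies one of (C$^+$), (C$^-$) and (I), then Assumption R holds.*

*Proof* Condition (R1) is immediate. Let $r$, $\bar x$ and $w$ be as in (R2). Since $r$ minimizes the quadratic form of $Q$ on the orthant, $r\in K$. Thus $q^Tr\ge0$. Also $\bar x^TQr\le0$ because $0\in X$, so

$$r^TQ\bar x\ge-\bar x^TQr\ge0.$$

It remains to show that $(w^f)^Tr^f\ge0$ for each $f$.

Apply Lemma 1 at the points of a ray $y+\tau r$ on which $w(\cdot)=w$. One selection satisfying (4) occurs for arbitrarily large $\tau$. Its pieces have maximal slope along $r$. Dropping the superscript $f$ on $C$, we get

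$$C^\pm_{j,\ell_j^\pm}r\ge C^\pm_{j,1}r.$$

Under (C$^+$), the rival blocks of $C^+_{j,\ell_j^+}-C^-_{j,\ell_j^-}$ are nonpositive. Since $r\ge0$,

$$(C^+_{j,\ell_j^+,f}-C^-_{j,\ell_j^-,f})r^f\ge(C^+_{j,\ell_j^+}-C^-_{j,\ell_j^-})r\ge(C^+_{j,1}-C^-_{j,\ell_j^-})r\ge0.$$

Under (C$^-$), similarly,

$$(C^-_{j,\ell_j^-,f}-C^+_{j,\ell_j^+,f})r^f\ge(C^-_{j,\ell_j^-,f}-C^-_{j,1,f})r^f\ge(C^-_{j,\ell_j^-}-C^-_{j,1})r\ge0.$$

In both cases (4) gives the claim.

Under (I), every arc with $r_a^f>0$ has capacity identically zero near $y+\tau r$ once $\tau$ is large. Moving $x^f$ along $r^f$ then changes no capacity, so $(w^f)^Tr^f=0$. □

The hypotheses of [12, Theorem 2] include those of Proposition 3 with (C$^+$) for every player. The hypotheses of [12, Theorem 3] include them with (C$^-$). The same holds for Proposition 6 and Corollary 1 of that paper, respectively. Their additional conditions on the intercepts and on $\Lambda^f$ are not needed. For games with finite value functions, Theorem 1 therefore applies whenever those results do. By Proposition 1(a) and Example 1, its conclusion is strictly stronger. Case (I) also covers both forms of interdiction without budget constraints.

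## 6 Limits on stronger solution concepts

The map $W$ uses nearby strategies of all players. A *Clarke–Nash equilibrium* [6, Chap. 11] instead requires Clarke stationarity of each $\theta_f(\cdot,x^{-f})$ with the rivals held fixed. Theorem 1 cannot be strengthened to that concept.

**Example 2** On $[-1,1]^2$, which fits the model after translation, let

$$\theta_1=|x_1|-2\max(0,2x_2-x_1),\qquad\theta_2=|x_2-x_1|.$$

Stationarity for player 2 forces $x_1=x_2=\tau$. Near $x_1=\tau$, the function $\theta_1(\cdot,\tau)$ is affine. Its slope is $-1$ if $\tau<0$, is $1$ if $\tau=0$, and is $3$ if $\tau>0$. Player 1 is never stationary, even at the endpoints. So there is no Clarke–Nash equilibrium and no QNE. In particular, Lipschitz costs and compact convex strategy sets do not suffice for the former, contrary to the statement of [19, Proposition 2.1]. The origin is a Filippov equilibrium, since the field takes the values $(-1,\pm1)$ and $(3,\pm1)$ arbitrarily close to it. □

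**Remark 1** For $\sigma_f=-1$, Proposition 4(b) of [12] asserts that a pull-out equilibrium is a QNE if each $u_j^{f;+}$ has a unique active piece. A condition on $\lambda$ is also needed. Take one player with $X=[0,2]$, $\varphi=0$, $u^+=(x-1,1-x)$, $u^-=0$ and $\Lambda=\{\lambda\ge0:\lambda_1+\lambda_2\le1\}$. Then $x=1$, with $\lambda=(\frac12,\frac12)$, is a pull-out equilibrium. It is also a Filippov equilibrium. However, it strictly maximizes the cost $-|x-1|$ and is not a QNE. □

One might still hope for an LCP that is solvable exactly when a QNE exists. The next result rules this out unless the polynomial hierarchy collapses. As in [18], the reduction encodes a Boolean formula in the descent directions at a kink. Here a rival keeps the player at that kink.

**Theorem 2** *For games with rational data and bounded sets $X^f$ and $\Lambda^f$, deciding whether a QNE exists is $\Sigma_2^p$-complete. Hardness holds for two players with unit boxes as strategy sets, $\varphi_f=0$, and data satisfying all the hypotheses of [12, Theorem 3].*

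*Proof* *Membership.* Use the normal form of Sect. 3.1. Partition $X$ according to the signs of the functions in $\mathcal H$ and of the constraint slacks. On each class the active pieces and the tangent cones are fixed.

Player $f$'s tangent cone is a finite union of cones on which the directional derivative of $\psi_f$ is linear. These cones are defined by inequalities of polynomial size, and so have generators of polynomial size. Testing the generators describes the QNE in a class by finitely many strict and weak linear inequalities in $x$, each of polynomial size. If such a system is feasible, it has a solution of polynomial size [15, Chap. 10].

We may thus guess a QNE. A guess is refuted by a player and a feasible descent direction of polynomial size. The refutation can be checked in polynomial time, since $h_i'(x;d)$ is the maximum of $(D^id)^Tp$ over the optimal face in (5). The problem is therefore in $\Sigma_2^p$.

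*Hardness.* It is $\Sigma_2^p$-complete to decide $\exists s\,\forall z\,\Phi(s,z)$, where $\Phi$ is a disjunction of terms $T$, each a conjunction of at most three literals [17]. Let $\mathcal L$ consist of all literals $z_i$ and $\neg z_i$, together with an extra index $0$.

Player 1 chooses $s\in[0,1]^m$ and $y'\in[0,1]^{\mathcal L}$. Player 2 chooses $y\in[0,1]^{\mathcal L}$. Put $t_\ell=|y_\ell-y'_\ell|$ for $\ell\in\mathcal L$. For the existential literals, put $t_{s_i}=1-s_i$ and $t_{\neg s_i}=s_i$. Define

$$\theta_1=\sum_i\min(s_i,1-s_i)+\sum_{\ell\in\mathcal L}t_\ell,$$

$$\theta_2=-t_0+2\sum_T\max\Big(0,\ t_0-\sum_{\ell\in T}t_\ell\Big)+6\sum_i\min(t_{z_i},t_{\neg z_i}).$$

Player 1 is stationary exactly when $s$ is binary and $y'=y$. At such a point $\theta_2=0$. Fix a binary $s$.

Suppose that some $z$ falsifies $\Phi(s,\cdot)$, and let $0<\tau\le1/2$. Player 2 can move $y_0$, and the coordinates of all false universal literals, by $\tau$ toward a farther endpoint of $[0,1]$. Every term contains a false literal, so both sums in $\theta_2$ vanish and $\theta_2=-\tau$. This is a descent direction. Hence no QNE has this value of $s$.

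Conversely, suppose that $\theta_2<0$ at some $(y,y')$. Then $t_0>0$, and

$$\sum_{\ell\in T}t_\ell>t_0/2\quad\forall T,\qquad\min(t_{z_i},t_{\neg z_i})<t_0/6\quad\forall i.$$

Each term thus contains a literal with $t_\ell>t_0/6$. An existential literal with this property is false. The universal literals with this property include no complementary pair, so some $z$ makes all of them false. This $z$ falsifies $\Phi(s,\cdot)$.

It follows that if $\Phi(s,z)$ holds for all $z$, then every point with this $s$ and $y=y'$ is a Nash equilibrium, and hence a QNE. So a QNE exists exactly when the quantified formula is true.

It remains to put the game in the required form. By the identities $\max(0,a-b)=\max(a,b)-b$ and $\min(a,b)=a+b-\max(a,b)$, each cost is a signed sum of polynomially many maxima of at most ten affine functions. Write it as $\sum_j(u_j^{f;-}-u_j^{f;+})$. Add constants to the $u_j^{f;+}$ so that $u_j^{f;+}\ge u_j^{f;-}$ on $X$, and take $\Lambda^f=[0,1]^{m_f}$. Then $\theta_f=-\psi_f$ up to a constant.

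Finally, give each $u_j^{f;-}$ a new first piece $M\mathbf 1^Tx-M'$. Choose $M$ above all existing slope coefficients, and $M'$ so large that this piece is never active on $X$. Condition (C$^-$) now holds. The other hypotheses of [12, Theorem 3] hold because $Q=0$ and because $X$ and the $\Lambda^f$ are bounded and contain the origin. □

Solvability of an LCP is in NP. Thus, unless $\mathrm{NP}=\Sigma_2^p$, no polynomial-time construction produces an LCP that is solvable exactly when the game has a QNE.

## 7 Conclusion

For linear-quadratic games with finite, piecewise affine value functions, a recession condition suffices for Lemke's algorithm and one linear program to compute an exact Filippov equilibrium. The condition is automatic on bounded strategy sets and follows from the sign conditions of Hao and Pang. The computed point satisfies a stationarity condition that does not depend on the representation of the costs. It is a Nash equilibrium when the players' own problems are convex. In general it need not be a QNE, and Sect. 6 shows that this cannot be avoided.

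The results are theoretical. The parameter $\delta$ may be exponentially small, so the construction calls for exact arithmetic. The model also contains bimatrix games, so a polynomial bound on the number of pivots would solve a PPAD-complete problem in polynomial time [4].

## References

1. Burke, J.V., Lewis, A.S., Overton, M.L.: A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. SIAM J. Optim. **15**, 751–779 (2005)
2. Cao, M., Ferris, M.C.: A pivotal method for affine variational inequalities. Math. Oper. Res. **21**, 44–64 (1996)
3. Carvalho, M., Dragotto, G., Feijoo, F., Lodi, A., Sankaranarayanan, S.: When Nash meets Stackelberg. arXiv:1910.06452
4. Chen, X., Deng, X., Teng, S.-H.: Settling the complexity of computing two-player Nash equilibria. J. ACM **56**(3), Article 14 (2009)
5. Cottle, R.W., Pang, J.S., Stone, R.E.: The Linear Complementarity Problem. SIAM, Philadelphia (2009)
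6. Cui, Y., Pang, J.S.: Modern Nonconvex Nondifferentiable Optimization. SIAM, Philadelphia (2021)
7. Etessami, K., Yannakakis, M.: On the complexity of Nash equilibria and other fixed points. SIAM J. Comput. **39**, 2531–2597 (2010)
8. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems, vol. I. Springer, New York (2003)
9. Facchinei, F., Pang, J.S., Scutari, G.: Non-cooperative games with minmax objectives. Comput. Optim. Appl. **59**, 85–112 (2014)
10. Filippov, A.F.: Differential Equations with Discontinuous Righthand Sides. Kluwer, Dordrecht (1988)
11. Filos-Ratsikas, A., Hansen, K.A., Høgh, K., Hollender, A.: PPAD-membership for problems with exact rational solutions: a general approach via convex optimization. arXiv:2312.01237
12. Hao, T., Pang, J.S.: Piecewise affine parameterized value-function based bilevel non-cooperative games. Math. Program. **180**, 33–73 (2020)
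13. Kim, Y., Huber, O., Ferris, M.C.: A structure-preserving pivotal method for affine variational inequalities. Math. Program. **168**, 93–121 (2018)
14. Schiro, D.A., Pang, J.S., Shanbhag, U.V.: On the solution of affine generalized Nash equilibrium problems with shared constraints by Lemke's method. Math. Program. **142**, 1–46 (2013)
15. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
16. Sreekumaran, H., Hota, A.R., Liu, A.L., Uhan, N.A., Sundaram, S.: Multi-agent decentralized network interdiction games. arXiv:1503.01100
17. Stockmeyer, L.J.: The polynomial-time hierarchy. Theor. Comput. Sci. **3**, 1–22 (1976)
18. Tian, L., So, A.M.-C.: Testing approximate stationarity concepts for piecewise affine functions. arXiv:2501.03224
19. Xiao, Z.: Potentiality-based smoothed randomized stochastic gradient schemes for solving nonconvex nonsmooth games under uncertainty. arXiv:2602.19325 (version of August 2026)
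20. Goldstein equilibrium for two-player Lipschitz games: theory and certification. Preprint, arXiv:2612.42792
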